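# The Exact Approximation Threshold for Normalized α-Bisubmodular Function Maximization subject to a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

For every $\alpha\in(0,1]$ we determine the optimal value-oracle approximation ratio for maximizing a normalized α-bisubmodular function under a matroid constraint. Normalized means that the empty solution has value zero; negative values are allowed. The threshold is
$$\min\Big\{\frac{2\sqrt\alpha}{(1+\sqrt\alpha)^2},\ \rho_2\Big\},\qquad\text{where }\ (1+\alpha)\ln\frac1{1-\rho_2}=\alpha+\rho_2 .$$
A randomized polynomial-time algorithm comes arbitrarily close to this ratio, and exceeding it by a constant takes exponentially many evaluations. There is a phase transition at $\alpha^*\approx0.558$: the constraint costs nothing when $\alpha\ge\alpha^*$, and makes the problem strictly harder when $\alpha<\alpha^*$. The algorithm also applies to all nonnegative functions, where it improves the ratio $\alpha/(2\alpha+1)$ for every $\alpha$. We do not claim optimality for that smaller class when $\alpha<1$.

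**Keywords:** α-Bisubmodular function; Matroid constraint; Approximation threshold; Value oracle

**2010 Mathematics Subject Classification:** 68W25; 90C27; 68Q17

## 1 Introduction

Fix a set $E$ of $n$ elements, and write $3^E$ for the set of ordered pairs of disjoint subsets of $E$. For $\alpha\in(0,1]$, a function $f:3^E\to\mathbb R$ is *α-bisubmodular* when all $\mathrm x=(X_1,X_2)$ and $\mathrm y=(Y_1,Y_2)$ satisfy
$$f(\mathrm x)+f(\mathrm y)\ge f(\mathrm x\sqcap\mathrm y)+\alpha f(\mathrm x\sqcup\mathrm y)+(1-\alpha)f(\mathrm x\,\dot\sqcup\,\mathrm y),$$
where
$$\begin{aligned}
\mathrm x\sqcap\mathrm y&=(X_1\cap Y_1,\ X_2\cap Y_2),\\
\mathrm x\sqcup\mathrm y&=\big((X_1\cup Y_1)\setminus(X_2\cup Y_2),\ (X_2\cup Y_2)\setminus(X_1\cup Y_1)\big),\\
\mathrm x\,\dot\sqcup\,\mathrm y&=\big(X_1\cup Y_1,\ (X_2\cup Y_2)\setminus(X_1\cup Y_1)\big).
\end{aligned}$$
Taking $\alpha=1$ gives the bisubmodular functions. We write $0=(\emptyset,\emptyset)$ and call $f$ *normalized* if $f(0)=0$.

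Two thresholds for submodular functions are classical. For a monotone function under a matroid constraint the threshold is $1-1/e$, by Nemhauser and Wolsey [(15), 1978] and Calinescu et al. [(4), 2011]. For a nonnegative function without constraints it is $1/2$, by Feige et al. [(8), 2011] and Buchbinder et al. [(3), 2015].

For nonnegative $k$-submodular functions without constraints, Ward and Živný [(21), 2016] obtained $1/3$ and Iwata et al. [(13), 2016] obtained $1/2$. Under a matroid constraint, Sakaue [(17), 2017] obtained $1/2$ in the monotone case. In the non-monotone case, Chen et al. [(6), 2026] reached $\sqrt2-1$, Aggarwal [(1), 2026] gave ratios that depend on the geometry of the constraint, and Wang et al. [(20), 2026] reached $0.48$.

The α-bisubmodular functions come from the work of Huber et al. [(12), 2014] on valued constraint satisfaction. Without constraints, the randomized greedy algorithm of [(13), 2016] has ratio
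$$\rho_1(\alpha)=\frac{2\sqrt\alpha}{(1+\sqrt\alpha)^2}.$$
That paper also uses nonnegativity to obtain $8/25$ for all $\alpha$. Our starting point is the paper [(2)], which considers a matroid constraint. It proves the ratio $\alpha/(2\alpha+1)$ for the greedy algorithm in the non-monotone case. Although that result is stated for nonnegative functions, its proof needs only $f(0)\ge0$. What it establishes is an inequality
$$f(\mathrm s)-f(0)\ \ge\ \rho\,\big(f(\mathrm o)-f(0)\big)\tag{1.1}$$
between the output $\mathrm s$ and an optimum $\mathrm o$. This is the same as a ratio $\rho$ for normalized functions. Negative values occur naturally here: the rank function $\max_F(|F\cap X_1|-|F\cap X_2|)$ of a delta-matroid is normalized and can be negative.

In this paper we find the best possible $\rho$ in (1.1), in expectation, for every $\alpha$. Let $\rho_2(\alpha)$ be the unique root in $(0,1)$ of
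$$(1+\alpha)\ln\frac1{1-\rho}=\alpha+\rho,\tag{1.2}$$
and put $\rho(\alpha)=\min\{\rho_1(\alpha),\rho_2(\alpha)\}$. We attain $(1-\varepsilon)\rho(\alpha)$ for every matroid (Theorem 3.1). Conversely, $\rho(\alpha)+\varepsilon$ needs exponentially many evaluations, already for uniform matroids (Theorems 4.1 and 5.1). The two branches cross exactly once (Theorem 5.3). The table gives approximate values for normalized functions.

| $\alpha$ | $\to0$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|---|
| Greedy ratio [(2)] | $\sim\alpha$ | 0.010 | 0.083 | 0.167 | 0.250 | 0.300 | 0.333 |
| Matroid threshold $\rho(\alpha)$ | $\sim\sqrt{2\alpha}$ | 0.126 | 0.313 | 0.410 | 0.480 | 0.497 | 0.500 |
| Unconstrained threshold $\rho_1(\alpha)$ | $\sim2\sqrt\alpha$ | 0.165 | 0.365 | 0.444 | 0.485 | 0.497 | 0.500 |

Adding a constant to $f$ does not change (1.1), so $\rho(\alpha)$ is also the best coefficient in (1.1) for nonnegative functions. For the weaker guarantee $f(\mathrm s)\ge\rho f(\mathrm o)$, our hard instances use negative values. When $1/10\le\alpha\le\alpha^*$, they are negative only on infeasible solutions.

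Several ingredients are borrowed. Overwriting the optimum by the current solution is the comparison used in [(3); (13); (17); (2)], and a nested chain of solutions is also central to [(20)]. Potentials with time-dependent weights appear in Feldman [(9), 2021]. Online linear optimization is used to exploit first-order inequalities in [(16); (1)]. Our hard instances adapt the cut instance of [(8)] and the coverage-plus-linear instances of Sviridenko et al. [(18), 2017]. The main new ingredients are the labelling rates (2.2), which balance gain against loss exactly, and the proof that these rates respect the constraint up to the ratio $\rho(\alpha)$.

A *matroid* $(E,\mathcal I)$ is a nonempty family $\mathcal I\subseteq2^E$ of *independent* sets with two properties:

1. Subsets of independent sets are independent.
2. If $A,B\in\mathcal I$ and $|A|<|B|$, some $e\in B\setminus A$ has $A\cup\{e\}\in\mathcal I$.

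It is *uniform* if $\mathcal I=\{I:|I|\le r\}$. We access $\mathcal I$ through an independence oracle and $f$ through an evaluation oracle. The parameter $\alpha$ is given.

## 2 Preliminaries

We identify $\mathrm x\in3^E$ with a labelling $E\to\{0,1,2\}$, and put $\mathrm{supp}(\mathrm x)=X_1\cup X_2$. We write $\mathrm x\preceq\mathrm y$ if $X_1\subseteq Y_1$ and $X_2\subseteq Y_2$. For $e\notin\mathrm{supp}(\mathrm x)$, the change in $f$ caused by giving $e$ the label $i$ is $\Delta_{e,i}f(\mathrm x)$. The vector $\mathbf 1_{\mathrm x}\in\mathbb R^{E\times\{0,1,2\}}$ has a one at each $(e,\mathrm x(e))$ and zeros elsewhere. We put $t_+=\max\{t,0\}$ and
$$\pi_1=\frac\alpha{1+\alpha},\qquad\pi_2=\frac1{1+\alpha}.$$

The following characterization is known [(12)]. We include a proof because the hard instances depend on it.

**Theorem 2.1.** A function $f$ is α-bisubmodular if and only if it has both of the following properties.

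- *Orthant submodularity:* $\Delta_{e,i}f(\mathrm x)\ge\Delta_{e,i}f(\mathrm y)$ whenever $\mathrm x\preceq\mathrm y$ and $e\notin\mathrm{supp}(\mathrm y)$.
- *α-pairwise monotonicity:* $\pi_1\Delta_{e,1}f(\mathrm x)+\pi_2\Delta_{e,2}f(\mathrm x)\ge0$ whenever $e\notin\mathrm{supp}(\mathrm x)$.

*Proof.* Both properties are special cases of the defining inequality. Conversely, assume both. If $B=\{e_1,\dots,e_l\}$ avoids $\mathrm{supp}(\mathrm x)$, then
$$\alpha f(X_1\cup B,X_2)+f(X_1,X_2\cup B)\ge(1+\alpha)f(\mathrm x).\tag{$*$}$$
To see this, add the labels 1 in increasing order and the labels 2 in decreasing order. Each of the two marginal gains of $e_j$ is at least its value at the point where $e_1,\dots,e_{j-1}$ have label 1 and $e_{j+1},\dots,e_l$ have label 2. Apply α-pairwise monotonicity at that point and sum over $j$.

Now take any $\mathrm x,\mathrm y$. Let $\mathrm z=\mathrm x\sqcup\mathrm y$, $A=X_1\cap Y_2$, $B=X_2\cap Y_1$, and $G(S,T)=f(Z_1\cup S,Z_2\cup T)-f(\mathrm z)$. Let $\mathrm y^\circ$ be $\mathrm y$ with the labels on $A\cup B$ erased. Submodularity within an orthant, applied to the pairs $(\mathrm x,\mathrm y^\circ)$ and $(\mathrm y,\mathrm z)$, gives
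$$f(\mathrm x)+f(\mathrm y)\ge f(\mathrm x\sqcap\mathrm y)+f(\mathrm z)+G(A,B)+G(B,A).$$
By $(*)$ and orthant submodularity,
$$G(A,B)+G(B,A)\ge(1+\alpha)\big(G(A,\emptyset)+G(B,\emptyset)\big)-2\alpha G(A\cup B,\emptyset)\ge(1-\alpha)G(A\cup B,\emptyset).$$
Since $G(A\cup B,\emptyset)=f(\mathrm x\,\dot\sqcup\,\mathrm y)-f(\mathrm z)$, the defining inequality follows. □

The problem we study is
$$\max\ f(\mathrm x)\qquad\text{s.t.}\quad\mathrm{supp}(\mathrm x)\in\mathcal I.\tag{2.1}$$
Let $Q$ be the convex hull of the vectors $\mathbf 1_{\mathrm x}$ of feasible solutions. A point $q\in Q$ gives each element a probability vector $q_e=(q_{e,0},q_{e,1},q_{e,2})$. The numbers $p_e=q_{e,1}+q_{e,2}$ form a point of the matroid polytope. To maximize $\langle w,q\rangle$ over $Q$, run the matroid greedy algorithm with weights $\max\{w_{e,1},w_{e,2}\}-w_{e,0}$.

We use two published results.

**Lemma 2.2** (matroid rounding [(4); (5); (19)])**.** Given a point $p$ of the matroid polytope, one can sample in polynomial time an independent set $I$ with $\Pr[e\in I]=p_e$ and $\Pr[e,e'\in I]\le p_ep_{e'}$ for $e\ne e'$. Moreover, every submodular $G:2^E\to\mathbb R$ satisfies $\mathbb E\,G(I)\ge\mathbb E\,G(R)$, where $R$ contains each $e$ independently with probability $p_e$.

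Here $G$ need not be monotone. Its sign is irrelevant, since the inequality is unchanged by adding a constant.

**Lemma 2.3** (online conditional gradient [(11)], [(10), Chapter 7])**.** Let $Q$ be a polytope of diameter at most $d_Q$. There is a deterministic procedure, called the *learner*, that chooses $q^j\in Q$ from $w^1,\dots,w^{j-1}$ with one linear optimization over $Q$ per round. For every sequence with $\|w^j\|_2\le\Lambda$, where $\Lambda$ is known,
$$\max_{q\in Q}\ \frac1T\sum_{j=1}^T\langle w^j,q-q^j\rangle=O\big(d_Q\Lambda T^{-1/4}\big).$$

Both lower bounds use the following standard argument.

**Lemma 2.4.** Let $f_0$ be at most $V\ge0$ on feasible solutions. Let $f_\omega$ be a random function whose optimal value is always the same number $V^*>0$. Suppose that $\Pr[f_\omega(\mathrm x)\ne f_0(\mathrm x)]\le\eta$ for every $\mathrm x$. Then an algorithm making at most $N$ evaluations has expected ratio at most $V/V^*+(N+1)\eta$ on some $f_\omega$.

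*Proof.* Fix the random bits and run the algorithm on $f_0$. With probability at least $1-(N+1)\eta$, the function $f_\omega$ agrees with $f_0$ on all queries and on the output. The run on $f_\omega$ is then identical and has value at most $V$. Otherwise its value is at most $V^*$. Now average over the random bits. □

### The algorithm

Fix $\varepsilon\in(0,1/3)$ and put $\tau=(1-\varepsilon)\rho(\alpha)$. For a probability vector $(q_0,q_1,q_2)$ and $\mu\in[0,\tau]$, define
$$\begin{gathered}
p=q_1+q_2,\qquad v_i=q_i/\pi_i,\qquad K=v_1v_2+q_0\max\{v_1,v_2\},\\
D(\mu)=(1-\mu)(1-\mu p)-\mu^2K,\qquad g_i(\mu)=\frac{(1-\mu)v_i+\mu K}{D(\mu)}\quad(i=1,2).
\end{gathered}\tag{2.2}$$
Lemma 3.2 shows that $D(\mu)>0$.

Each $q\in Q$ defines a random process $(\mathrm X^q_t)_{0\le t\le\tau}$ in $3^E$ that starts from $0$. The elements evolve independently. At time $t$, an unlabelled element $e$ receives label $i$ at rate $\pi_ig_i(\tau-t)$, computed from $q_e$, and then keeps that label. The rate vector is thus a combination of $(q_{e,1},q_{e,2})$ and the direction $(\pi_1,\pi_2)$, along which marginal gains are never negative.

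We also define a *price vector* $C(q,\mu,\mathrm x)\in\mathbb R^{E\times\{0,1,2\}}$. Its entries vanish for $e\in\mathrm{supp}(\mathrm x)$. For any other $e$, let $a_i=\Delta_{e,i}f(\mathrm x)$, compute $g_i=g_i(\mu)$ from $q_e$, and set
$$\begin{gathered}
C_{e,1}=(1+\mu g_2)a_1,\qquad C_{e,2}=(1+\mu g_1)a_2,\\
C_{e,0}=\mu\big[(g_2-g_1)_+\,\pi_1a_1+(g_1-g_2)_+\,\pi_2a_2\big].
\end{gathered}\tag{2.3}$$

**The BALANCE algorithm:**

- step 1: Delete the loops of the matroid. If no element remains, return $0$.
- step 2: If $\rho(\alpha)\le1/n$, return the best solution with one labelled element.
- step 3: For $j=1$ to $T$ do
- step 4: Take $q^j\in Q$ from the learner. Draw $t$ uniformly from $[0,\tau]$, and draw $\mathrm x$ distributed as $\mathrm X^{q^j}_t$.
- step 5: Give $w^j=C(q^j,\tau-t,\mathrm x)$ to the learner.
- step 6: Endfor
- step 7: Choose $q$ uniformly from $q^1,\dots,q^T$. Round $(p_e)_{e\in E}$ to an independent set $I$ by Lemma 2.2.
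- step 8: Independently give each $e\in I$ the label $i\in\{1,2\}$ with probability $\Pr[\mathrm X^q_\tau(e)=i]/p_e$, and the label 0 otherwise. Return the resulting solution $\mathrm s$.

## 3 Approximation ratio

This section analyses BALANCE. Its main result is the following.

**Theorem 3.1.** Let $\alpha\in(0,1]$, let $f:3^E\to\mathbb R$ be α-bisubmodular, and let $\mathrm o$ be optimal for (2.1). For a suitable $T$, BALANCE runs in time polynomial in $n$ and $1/\varepsilon$, and returns a feasible $\mathrm s$ with
$$\mathbb Ef(\mathrm s)-f(0)\ge(1-3\varepsilon)\,\rho(\alpha)\,\big(f(\mathrm o)-f(0)\big).$$
In particular, it is a $(1-3\varepsilon)\rho(\alpha)$-approximation whenever $f(0)\ge0$.

We subtract a constant and assume $f(0)=0$. The proof rests on two lemmas. The first shows that the process labels each element with probability at most $p_e$, so that step 8 is well defined. The second compares the process with an arbitrary solution.

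We begin by rewriting the two bounds that define $\rho(\alpha)$. For $0<\rho<1$, let
$$U=\frac\rho{1-\rho},\qquad c=\frac{U^2}{\pi_1},\qquad
\varphi(\rho)=\frac{1-\rho}{\rho^2}\Big(\ln\frac1{1-\rho}-\rho\Big)=\frac12-\sum_{j\ge1}\frac{\rho^j}{(j+1)(j+2)}.$$
The function $(1+\alpha)\ln\frac1{1-\rho}-\rho$ is increasing, and $\int_0^U\frac{u\,du}{(1+u)^2}=\ln\frac1{1-\rho}-\rho$. Direct substitution gives
$$\rho\le\rho_1(\alpha)\iff c\le4\pi_2,\tag{3.1}$$
$$\rho\le\rho_2(\alpha)\iff\int_0^U\frac{u\,du}{(1+u)^2}\le\pi_1(1-\rho)\iff c\,\varphi(\rho)\le1.\tag{3.2}$$
Both conditions hold when $c=1$. Hence
$$\rho(\alpha)\ge\frac{\sqrt{\pi_1}}{1+\sqrt{\pi_1}}>\frac{\pi_1}{1+\pi_1}=\frac\alpha{2\alpha+1}.$$

**Lemma 3.2.** Let $(q_0,q_1,q_2)$ be a probability vector, and let $0<\rho\le\rho_1(\alpha)$.

(a) We have $K\le1/\alpha$, and $D(\mu)\ge\frac14(1-\mu/\rho)$ for $0\le\mu\le\rho$.

(b) If also $\rho\le\rho_2(\alpha)$ and $q_0>0$, then
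$$\int_0^\rho\big(\pi_1g_1(\mu)+\pi_2g_2(\mu)\big)\,d\mu\le\ln\frac1{q_0}.$$

*Proof.* Write $z=q_0=1-p$, and note that $\rho\le1/2$. Choose $i$ with $v_i=\max\{v_1,v_2\}$. Since $\pi_i\ge\pi_1$,
$$K\le\frac{q_i(p+\pi_2z-q_i)}{\pi_1\pi_2}\le\frac{(1-\pi_1z)^2}{4\pi_1\pi_2}.\tag{3.3}$$
Thus $K\le1/(4\pi_1\pi_2)\le1/\alpha$, and $U^2K\le1$ by (3.1). With $u=\mu/(1-\mu)$, we have
$$D(\mu)=(1-\mu)^2(1+uz-u^2K)\ge\tfrac14(1-u^2/U^2).$$
Since $u/U\le\mu/\rho\le1$, this proves (a).

For (b), observe that $\varphi(\rho)\ge\varphi(1/2)=2\ln2-1>3/8$. So (3.1) and (3.2) give
$$c\le\tfrac83,\qquad c\le\tfrac34\cdot\tfrac83+\tfrac14\cdot4\pi_2=2+\pi_2.\tag{3.4}$$
The integrand is
$$\frac{(1-\mu)p+\mu K}{D(\mu)}=\frac p{1-\mu p}+\frac{\mu K}{(1-\mu p)D(\mu)}.$$
The first term integrates to $-\ln(1-\rho p)$. Let $J$ be the integral of the second. We must prove $J\le\ln(1+\theta)$, where
$$\theta=\frac{(1-\rho)p}z,\qquad1+\theta=\frac{1-\rho p}z=\frac{1+Uz}{z(1+U)}.$$
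This is clear if $K=0$, so assume $K>0$. Define
$$M(u)=\int_0^u\frac{K\xi\,d\xi}{(1+\xi z)^2},\qquad w(u)=\frac{Ku^2}{1+uz},\qquad W=w(U)<1.$$
The substitution $u=\mu/(1-\mu)$ and a differentiation give
$$J=\int_0^U\frac{M'(u)}{1-w(u)}\,du,\qquad w'(u)=(2+uz)M'(u).\tag{3.5}$$

*Case 1: $p\le\pi_2z$.* The middle expression of (3.3) increases with $q_i$ on $[0,p]$, so $K\le pz/\pi_1$. The function $z(1+u)/(1+uz)$ is nondecreasing in $u$, and equals $1/(1+\theta)$ at $u=U$. By (3.2),
$$M(U)\le\frac p{\pi_1z(1+\theta)^2}\int_0^U\frac{u\,du}{(1+u)^2}\le\frac\theta{(1+\theta)^2}.$$
Also,
$$W\le\frac{cpz}{1+Uz}\le\frac{cpz(1+U)}{(1+Uz)^2}=\frac{c\,\theta}{(1+\theta)^2}.$$
By (3.5), $w$ is a convex function of $M$ that vanishes at $M=0$. Therefore $w(u)\le W\,M(u)/M(U)$. Using $\ln(1/y)\le(1-y)/\sqrt y$ for $0<y\le1$, and $c\le8/3$, we obtain
$$J\le\frac{M(U)}W\ln\frac1{1-W}\le\frac{M(U)}{\sqrt{1-W}}\le\frac\theta{\sqrt{(1+\theta)^4-\frac83\theta(1+\theta)^2}}.$$
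The expression under the last root equals $1+\frac43\theta+\frac23\theta^2+\frac43\theta^3+\theta^4$, which is at least $(1+\theta/2)^2$. Hence $J\le\theta/(1+\theta/2)\le\ln(1+\theta)$.

*Case 2: $p>\pi_2z$.* Then $0<z<z_0$, where $z_0=1/(1+\pi_2)$. Consider the convex function
$$\zeta\mapsto\frac{c(1-\pi_1\zeta)^2}{4\pi_2}+\zeta^2.$$
At $\zeta=0$ it is at most 1, by (3.1). At $\zeta=z_0$ it equals $(c\pi_2+1)z_0^2$, which is at most 1 by (3.4). It is therefore at most 1 at $z$, and (3.3) gives $U^2K\le1-z^2$. Consequently $1-W\ge z(U+z)/(1+Uz)$, and
$$(1-W)(1+\theta)^2\ge\frac{(U+z)(1+Uz)}{z(1+U)^2}=1+\frac{U(1-z)^2}{z(1+U)^2}\ge1.$$
Finally $M'\le w'/2$ by (3.5), so $J\le\frac12\ln\frac1{1-W}\le\ln(1+\theta)$. □

An element is unlabelled at time $\tau$ with probability $\exp\big(-\int_0^\tau(\pi_1g_1+\pi_2g_2)\,d\mu\big)$. Lemma 3.2 with $\rho=\rho(\alpha)$ therefore gives
$$\Pr[\mathrm X^q_\tau(e)\ne0]\le p_e.\tag{3.6}$$
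When $q_{e,0}=0$, this holds trivially.

**Lemma 3.3.** For every $q\in Q$ and every $\mathrm o\in3^E$,
$$\mathbb Ef(\mathrm X^q_\tau)\ge\tau f(\mathrm o)+\int_0^\tau\mathbb E\big\langle C(q,\tau-t,\mathrm X^q_t),\ q-\mathbf 1_{\mathrm o}\big\rangle\,dt.$$

*Proof.* Let $\mathrm x\triangleright\mathrm o$ agree with $\mathrm x$ on $\mathrm{supp}(\mathrm x)$ and with $\mathrm o$ elsewhere. It need not be feasible. With $\mu=\tau-t$, define
$$\Phi(t)=\mathbb E\big[\mu f(\mathrm X^q_t\triangleright\mathrm o)+(1-\mu)f(\mathrm X^q_t)\big].$$
Then $\Phi(0)=\tau f(\mathrm o)$ and $\Phi(\tau)=\mathbb Ef(\mathrm X^q_\tau)$.

Fix a state $\mathrm x$. For $e\notin\mathrm{supp}(\mathrm x)$, let $a_{e,i}=\Delta_{e,i}f(\mathrm x)$. Let $b_{e,i}$ be the same marginal gain at $\mathrm x\triangleright\mathrm o$ with the label of $e$ erased. Put $a_{e,0}=b_{e,0}=0$. Theorem 2.1 gives
$$b_{e,i}\le a_{e,i},\qquad\pi_1b_{e,1}+\pi_2b_{e,2}\ge0,\qquad f(\mathrm x\triangleright\mathrm o)-f(\mathrm x)\le\sum_{e\notin\mathrm{supp}(\mathrm x)}a_{e,\mathrm o(e)}.$$
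When $e$ receives label $i$, the value $f(\mathrm x)$ changes by $a_{e,i}$, and $f(\mathrm x\triangleright\mathrm o)$ changes by $b_{e,i}-b_{e,\mathrm o(e)}$. The process is a finite Markov chain with continuous rates. Differentiating, and dropping the index $e$, we get
$$\Phi'(t)\ge\mathbb E\sum_{e\notin\mathrm{supp}(\mathrm X^q_t)}\Big[\underbrace{(1-\mu)\sum_{i=1}^2\pi_ig_ia_i}_{\text{gain}}-\Big(\underbrace{a_{\mathrm o(e)}+\mu\sum_{i=1}^2\pi_ig_i\,(b_{\mathrm o(e)}-b_i)}_{\text{loss}}\Big)\Big].\tag{3.7}$$

*The loss is at most $C_{e,\mathrm o(e)}$.* If $\mathrm o(e)=1$, this follows from
$$\pi_2(b_1-b_2)=b_1-(\pi_1b_1+\pi_2b_2)\le a_1.$$
If $\mathrm o(e)=0$ and $g_1\ge g_2$, it follows from
$$-\pi_1g_1b_1-\pi_2g_2b_2=-g_1(\pi_1b_1+\pi_2b_2)+(g_1-g_2)\pi_2b_2\le(g_1-g_2)\pi_2a_2.$$
The other cases follow by exchanging the indices 1 and 2.

*The gain equals $\sum_{j=0}^2q_{e,j}C_{e,j}$.* Formulas (2.2) and (2.3) are symmetric in the indices, so assume $v_1\ge v_2$. Then $g_1\ge g_2$ and $K=v_1(v_2+q_0)$. From (2.2),
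$$1+\mu g_i=\frac{(1-\mu)(1-\mu+\mu q_0+\mu v_i)}{D},\qquad g_1-g_2=\frac{(1-\mu)(v_1-v_2)}D.$$
These identities give
$$(1-\mu)g_1=v_1(1+\mu g_2),\qquad(1-\mu)g_2=v_2(1+\mu g_1)+\mu q_0(g_1-g_2).$$
Multiplying the first by $\pi_1a_1$ and the second by $\pi_2a_2$, and adding, proves the claim.

Thus (3.7) gives $\Phi'(t)\ge\mathbb E\langle C(q,\mu,\mathrm X^q_t),q-\mathbf 1_{\mathrm o}\rangle$. Integrate over $[0,\tau]$. □

*Proof of Theorem 3.1.* Let $m$ be the largest value of a feasible solution with one labelled element. By Theorem 2.1, $0\le m\le f(\mathrm o)\le nm$, and after step 1 every marginal gain lies in $[-m/\alpha,m]$. If step 2 returns, its value is $m\ge\rho(\alpha)f(\mathrm o)$. Otherwise $1/n<\rho(\alpha)\le2\sqrt\alpha$, so $1/\alpha<4n^2$.

By (3.6), step 8 is well defined, and its output is feasible. Fix $q$, and draw the labels of step 8 in advance for all elements, using label 0 when $p_e=0$. Call this labelling $\sigma$. For fixed $\sigma$, the function $S\mapsto f(\sigma|_S)$ is submodular. With $R$ as in Lemma 2.2, the labelling $\sigma|_R$ has the distribution of $\mathrm X^q_\tau$. Hence $\mathbb E[f(\mathrm s)\mid q]\ge\mathbb Ef(\mathrm X^q_\tau)$.

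Conditioned on the earlier rounds, the expectation of $\tau w^j$ is $\int_0^\tau\mathbb E\,C(q^j,\tau-t,\mathrm X^{q^j}_t)\,dt$. Lemma 3.3 now gives
$$\mathbb Ef(\mathrm s)\ge\tau f(\mathrm o)-\tau\,\mathbb E\Big[\frac1T\sum_{j=1}^T\langle w^j,\mathbf 1_{\mathrm o}-q^j\rangle\Big].\tag{3.8}$$
By Lemma 3.2(a), $D\ge\varepsilon/4$ on $[0,\tau]$. Since $v_i\le2/\alpha$ and $K\le1/\alpha$, we have $0\le g_i\le8/(\alpha\varepsilon)$. Every entry of $w^j$ thus has absolute value at most $9m/(\alpha^2\varepsilon)$. The diameter of $Q$ is at most $\sqrt{2n}$. By Lemma 2.3, some $T=O(n^4\alpha^{-8}\varepsilon^{-8})$ makes the average in (3.8) at most $\varepsilon m$. Therefore $\mathbb Ef(\mathrm s)\ge(1-\varepsilon)^2\rho(\alpha)f(\mathrm o)$.

Each round uses at most $2n+1$ evaluations and one run of the matroid greedy algorithm. The probabilities $\Pr[\mathrm X^q_t(e)=i]$ are explicit integrals, in which the rates and their derivatives are polynomially bounded. They can be approximated from below to any inverse-polynomial accuracy in polynomial time. All values and prices are bounded by $m\cdot\mathrm{poly}(n,1/\varepsilon)$, so such accuracy keeps the additional loss below $\varepsilon\rho(\alpha)m$. □

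The ratio is unchanged by a fixed number of additional budgets. We use the enumeration method of [(14); (5)].

**Corollary 3.4.** Fix $\alpha$, $d$ and $\varepsilon>0$. Suppose that $f$ is normalized, and that the support must also satisfy $d$ knapsack constraints with nonnegative costs. Then the ratio $\rho(\alpha)-\varepsilon$ is attainable in randomized polynomial time.

*Proof.* Fix a small $\delta>0$. Take an optimum $\mathrm o$ of minimal support, so that all marginal gains within $\mathrm o$ are positive, and order its labelled elements greedily. By enumeration we may assume that we know the part $\mathrm y$ formed by the first $\lceil d/\delta^4\rceil$ of them. If $\mathrm o$ has fewer elements, the enumeration finds it. Each later element has marginal gain at most $\delta^4f(\mathrm o)/d$ at $\mathrm y$.

Fix $\mathrm y$, contract its support, and let $f'$ be the gain over $f(\mathrm y)$. Delete every element that uses more than a $\delta^3$ fraction of some residual budget. At most $d/\delta^3$ of these belong to $\mathrm o$. The remainder $\mathrm o'$ therefore has $f'(\mathrm o')\ge(1-\delta)f(\mathrm o)-f(\mathrm y)$.

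Run BALANCE on $f'$, with $Q$ restricted to points that use at most a $1-\delta$ fraction of each residual budget. Linear optimization over this polytope is possible by the ellipsoid method. For the analysis, keep each element of $\mathrm o'$ independently with probability $1-\delta$. The resulting solution has expected value at least $(1-\delta)f'(\mathrm o')$ by submodularity, and its expected indicator vector lies in the restricted polytope. We average (3.8) over this solution.

Let $Z_l$ be the fraction of residual budget $l$ used by $I$. By Lemma 2.2, $\mathbb EZ_l\le1-\delta$ and $\mathrm{Var}\,Z_l\le\delta^3$. So some budget is exceeded with probability at most $d\delta$, and in that event we return $\mathrm y$. The set $I$ splits into at most $1+2\sum_lZ_l$ feasible parts, so $f'(\mathrm s)\le(1+2\sum_lZ_l)f(\mathrm o)$ by submodularity. By the Cauchy–Schwarz inequality, discarding $\mathrm s$ in that event loses at most $(1+3d)\sqrt{d\delta}\,f(\mathrm o)$. The claim follows by taking $\delta$ and the accuracy parameter of BALANCE small enough. □

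## 4 Weakly skewed case

We now match the branch $\rho_1$, which is the threshold when $\alpha\ge\alpha^*$. The bound itself holds for all $\alpha$.

**Theorem 4.1.** Fix $\alpha\in(0,1]$ and $\varepsilon>0$. Any randomized algorithm with ratio $\rho_1(\alpha)+\varepsilon$ for normalized α-bisubmodular functions needs $e^{\Omega(n)}$ evaluations for infinitely many $n$, even when $\mathcal I=2^E$.

*Proof.* Let $n=2k$, and let $(A,B)$ be a uniformly random partition of $E$ into two sets of size $k$. For a small $\delta>0$, put
$$H(a,b)=-(a+b)^2+\big((|a-b|-\delta)_+\big)^2.$$
This function is continuously differentiable, with $\partial_aH=-2(a+b)+2\psi(a-b)$, where $\psi(t)=\mathrm{sign}(t)(|t|-\delta)_+$. The function $\psi$ is nondecreasing and 1-Lipschitz, and $\psi(t)\ge t-\delta$. Hence $\partial_aH$ is nonincreasing in both variables, and $\partial_aH\ge-4b-2\delta$. The symmetric statements hold for $\partial_bH$.

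Let $\lambda_1=1$, $\lambda_2=\alpha$, $\gamma_1=\sqrt\alpha/(1+\sqrt\alpha)$ and $\gamma_2=1-\gamma_1$. With $a_i=|X_i\cap A|/k$ and $b_i=|X_i\cap B|/k$, define
$$f_A(\mathrm x)=\sum_{i=1}^2\lambda_i\big[4(1+\delta)\gamma_i(a_i+b_i)+H(a_i,b_i)\big].$$
This function is normalized and orthant submodular. For an unlabelled $e\in A$,
$$k\big(\alpha\Delta_{e,1}f_A(\mathrm x)+\Delta_{e,2}f_A(\mathrm x)\big)\ge\alpha\big[4(1+\delta)-4(b_1+b_2)-4\delta\big]\ge0,$$
since $b_1+b_2\le1$. The same argument applies to $e\in B$. By Theorem 2.1, $f_A$ is α-bisubmodular.

Define $f_0$ by replacing $H(a,b)$ with $-(a+b)^2$. It depends only on $|X_1|$ and $|X_2|$. By Hoeffding's inequality for sampling without replacement, every fixed $\mathrm x$ satisfies
$$\Pr[f_A(\mathrm x)\ne f_0(\mathrm x)]\le4e^{-\delta^2k/2}.$$
Maximizing the two quadratics separately gives
$$f_0(\mathrm x)\le4(1+\delta)^2(\gamma_1^2+\alpha\gamma_2^2)=4(1+\delta)^2\sqrt\alpha\,\rho_1(\alpha).$$
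The optimal value of $f_A$ does not depend on $A$, and it is at least
$$f_A(A,B)\ge4(\gamma_1+\alpha\gamma_2)-4\delta=4\sqrt\alpha-4\delta.$$
Choose $\delta$ small and apply Lemma 2.4. □

## 5 Strongly skewed case

For small $\alpha$, a cardinality constraint creates a stronger obstruction. In the next instance, label 1 buys coverage at a fixed price, while label 2 earns an $\alpha$ fraction of that price.

**Theorem 5.1.** Fix $\alpha\in(0,1]$ and $\varepsilon>0$. Any randomized algorithm with ratio $\rho_2(\alpha)+\varepsilon$ for normalized α-bisubmodular functions over uniform matroids needs $e^{\Omega(n)}$ evaluations for infinitely many $n$. If $\alpha\ge1/10$, this holds even for functions that are nonnegative on all feasible solutions.

*Proof.* Fix $0<\delta<1/e$. Take the uniform matroid of rank $r$ on $n=r\lceil2\delta^{-1}\ln(1/\delta)\rceil$ elements, and let $O$ be a uniformly random set of size $r$. Define
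$$\chi(s)=\begin{cases}e^{-s},&0\le s\le\delta,\\ e^{-\delta}(1+\delta-s),&\delta\le s\le1.\end{cases}$$
This function is positive, decreasing and convex, and $\chi(s)\le e^{-s}$. Put
$$G_O(S)=\min\big\{1-\delta,\ 1-e^{-|S\setminus O|/r}\chi(|S\cap O|/r)\big\},\qquad G_0(S)=\min\big\{1-\delta,\ 1-e^{-|S|/r}\big\}.$$
Before truncation at $1-\delta$, both functions have nonnegative and nonincreasing marginal gains. Truncation preserves this property, so both are monotone and submodular. Also $G_O\ge G_0$ and $G_O(O)=1-\delta$.

If $|S|\ge r\ln(1/\delta)$, both functions equal $1-\delta$ at $S$. Otherwise $\mathbb E|S\cap O|\le\delta r/2$, and they agree at $S$ unless $|S\cap O|>\delta r$. Hoeffding's inequality gives $\Pr[G_O(S)\ne G_0(S)]\le e^{-\delta^2r/2}$.

Let $\beta=1-\rho_2(\alpha)$ and $\kappa=\beta/(1+\alpha)$. Equation (1.2) says that $\ln\beta=-(1-\kappa)$. Define
$$f_O(\mathrm x)=G_O(X_1)-\kappa\frac{|X_1|}r+\alpha\kappa\frac{|X_2|}r,\tag{5.1}$$
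and define $f_0$ from $G_0$ in the same way. The linear terms cancel in $\alpha\Delta_{e,1}f_O+\Delta_{e,2}f_O$, leaving a nonnegative quantity. So $f_O$ is normalized and α-bisubmodular by Theorem 2.1. Its optimal value does not depend on $O$, and is at least $f_O(O,\emptyset)=1-\kappa-\delta$.

Let $\mathrm x$ be feasible and put $u=|X_1|/r$, so that $|X_2|/r\le1-u$. Since $e^{-u}+\beta u\ge\beta-\beta\ln\beta$,
$$f_0(\mathrm x)\le1-e^{-u}-\beta u+\alpha\kappa\le1-\kappa+\beta\ln\beta=\rho_2(\alpha)(1-\kappa).\tag{5.2}$$
Lemma 2.4, with $\delta$ small, proves the first statement.

If $\alpha\ge1/10$, then $\rho_2(\alpha)\ge0.31$, and so $1-\kappa\ge\ln(1/0.69)>1/e$. The concave function $1-e^{-u}-\kappa u$ is then nonnegative on $[0,1]$. It is a lower bound for $f_O$ on feasible solutions. □

**Remark 5.2.** The same bound is NP-hard to beat on explicit instances. For every $\eta>0$, Feige [(7), 1998] showed that it is NP-hard to distinguish set systems in which $r$ sets cover everything from those in which any $r$ sets cover at most a $1-1/e+\eta$ fraction. Use the covered fraction in place of $G_O$ in (5.1). In the first case the optimum is at least $1-\kappa$. By the calculation in (5.2), a $(\rho_2(\alpha)+\varepsilon)$-approximate solution leaves at most an $e^{-u}-\varepsilon(1-\kappa)$ fraction uncovered by $X_1$. Completing $X_1$ greedily to $r$ sets multiplies this fraction by at most $e^{-(1-u)}$. The result covers at least a $1-1/e+\varepsilon(1-\kappa)/e$ fraction, which distinguishes the two cases for small $\eta$.

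Call the supremum of the ratios attainable with polynomially many evaluations the *threshold*.

**Theorem 5.3.** For normalized α-bisubmodular functions with $\alpha\in(0,1]$, the threshold is $\rho(\alpha)$ under a matroid constraint and $\rho_1(\alpha)$ without constraints. There is a constant $\alpha^*\approx0.558$ such that the two are equal if and only if $\alpha\ge\alpha^*$. As $\alpha\to0$, they are asymptotic to $\sqrt{2\alpha}$ and $2\sqrt\alpha$, respectively.

*Proof.* The matroid threshold follows from Theorems 3.1, 4.1 and 5.1. Without constraints, Theorem 4.1 matches the ratio of [(13)]. Our analysis also gives that ratio for normalized functions: take $\tau=(1-\varepsilon)\rho_1(\alpha)$ and return $\mathrm X^q_\tau$ itself, so that Lemma 3.2(b) is not needed.

At $\rho=\rho_1(\alpha)$ we have $c=4/(1+\alpha)$. By (3.2),
$$\rho_1(\alpha)\le\rho_2(\alpha)\iff4\varphi(\rho_1(\alpha))\le1+\alpha.$$
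As $\alpha$ goes from 0 to 1, the quantity $4\varphi(\rho_1(\alpha))$ decreases from $2$ to $8\ln2-4<2$, while $1+\alpha$ increases from 1 to 2. They cross exactly once, numerically at $\alpha^*\approx0.558$. Finally, at $\rho=\rho_2(\alpha)$ we have $c\,\varphi(\rho)=1$. As $\alpha\to0$ we have $\rho_2(\alpha)\to0$, so $c\to2$ and $\rho_2(\alpha)\sim\sqrt{2\alpha}$. □

## 6 Conclusion

For normalized α-bisubmodular functions, the approximation threshold under a matroid constraint is $\min\{\rho_1(\alpha),\rho_2(\alpha)\}$. It is the same for a cardinality constraint alone, and for a matroid together with a fixed number of knapsack constraints. The worst case is always one of two extremes: no constraint at all, or a budget that is a small fraction of the ground set.

For functions that are nonnegative on all of $3^E$, the same number is the optimal coefficient in (1.1) and is a valid ordinary approximation ratio. We have not determined the best ordinary ratio for that class when $\alpha<1$. Any improvement on $\rho(\alpha)$ must use nonnegativity at solutions other than the empty one.
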